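# Measuring the Degree of Similarity under a Mixture of Gaussian and Impulse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of similarity of Hu, Li and Liu is the proportion of pairs of $d\times d$ patches that pass a $\chi^2$ test. Under Gaussian noise it separates equal patches from patches at squared distance of order $\sigma^2d$. We determine how much finer, in the worst case, any statistic of the whole image can be. The image has gray values in $[0,L]$ and $nd^2$ pixels, with $n$ large and $\log n\le d^2$. The Gaussian level $\sigma\le L$ and the impulse probability $p\le1/2$ are known. We first prove a lower bound, and then construct an estimator with signed weights that matches it. At any fixed accuracy, the best resolution has order $\sigma^2d/(\log n)^{3/2}$ when $(\log n)^3\gg pd^2$, and order $(\sigma^2+L^2\sqrt p)\,d/(\log n)^{3/2}$ when $(\log n)^3\ll pd^2$. The additional term would disappear if the positions of the impulses were known, but no impulse detector can remove it.

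## 1. Introduction

Small pieces of an image tend to occur many times, and patch-based filters turn this repetition into noise reduction. It is therefore natural to ask how much repetition a given image contains. Since only a noisy copy is available, this is a statistical question.

We represent an image by a function $u:I\to[0,L]$, where $I=(\mathbb Z/N\mathbb Z)^2$. The periodic boundary gives every pixel a full patch. Independently at each pixel, we observe

$$
v(x)=\begin{cases}Y_x=u(x)+\sigma\eta_x&\text{with probability }1-p,\\ U_x&\text{with probability }p,\end{cases}
$$

where $\eta_x$ is standard Gaussian and $U_x$ is uniform on $[0,L]$.

The non-local means filter (NL-means) [1] averages pixels whose patches look alike. Hu, Li and Liu [2] gave its rate of convergence in terms of the number of similar patches, that is, patches that are equal before noise is added. To measure this number they introduced the *degree of similarity* $DS$, and they observed that larger values go with better restorations. They treated mixed noise with the impulse detector ROAD [3], and suggested looking for a better detector that uses redundancy.

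Risk bounds for NL-means can be found in [4, 5], and tests for comparing two noisy patches in [6, 7]. These works do not say how well the *proportion* of similar pairs can be estimated. One might expect a gain polynomial in the size of the image, since a single number is to be estimated from very many pairs.

The closest results come from statistics and learning theory. For scalar Gaussian observations, Carpentier and Verzelen [8] studied the number of nonzero means. Carpentier, Delattre, Roquain and Verzelen [9] found a factor $(\log n)^{-3/2}$ in the rate for estimating the smallest mean, using Chebyshev polynomials of exponentials. In noisy population recovery, one estimates the probability of a binary string of length $m$ from independent corrupted samples. At fixed accuracy this takes $\exp(\Theta(m^{1/3}))$ samples, as shown by Polyanskiy, Suresh and Wu [10] and by De, O'Donnell and Servedio [11].

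Here the patches are real vectors taken from a single image, they overlap, and two kinds of noise act together. For known $\sigma\le L$ and $p\le 1/2$, and for $n=(N/d)^2$ with $2\le\log n\le d^2$, we determine the minimax error up to absolute constants in its exponent and an additive negative power of $n$. To our knowledge these are the first minimax bounds for the degree of similarity. Under Gaussian noise, the resolution of $DS$ can be improved by a factor of order $(\log n)^{3/2}$ and no more. Impulse noise costs only a constant factor above the threshold $(\log n)^3\asymp pd^2$, while below it the whole gray range $L$ enters the resolution.

Several tools are borrowed. Lower bounds by moment matching follow [12, 13, 14], and Lemma 1 is the Chebyshev duality used in [14]. The use of polynomials in an exponential comes from [9]. The correction of Gaussian kernels for Gaussian noise appears in [15], the splitting of a Gaussian observation into two independent ones in [13], and the product construction of Lemma 3 in [16].

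Section 2 states the theorems and proves the lower bounds. Section 3 constructs the estimator. Section 4 compares it with $DS$ and with an ideal impulse detector, and Section 5 concludes.

## 2. Minimax Theorems for the Degree of Similarity

### 2.1. Degree of Similarity

Let $d$ and $D$ be odd, with $3\le D\le N$. Write $\mathcal N_i(d)$, or simply $\mathcal N_i$, for the $d\times d$ window centered at $i$. A *pair* is a couple $(i,j)$ with $i\in I$ and $j\in\mathcal N_i(D)\setminus\{i\}$. Brackets $\langle\cdot\rangle$ denote the average over all pairs. For a threshold $T$, the statistic of [2] is

$$
DS=\big\langle \mathbf 1\{\|v(\mathcal N_i)-v(\mathcal N_j)\|\le T\}\big\rangle .
$$

We have left out the terms $j=i$, which amounts to a known affine change. For the original image, set

$$
\Delta_{ij}=\|u(\mathcal N_i)-u(\mathcal N_j)\|^2,\qquad \theta_u(\rho)=\big\langle\mathbf 1\{\Delta_{ij}\le\rho\}\big\rangle .
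$$

Thus $\theta_u(0)$ is the proportion of pairs that are similar in the sense of [2].

**Definition 1.** The risk of an estimator $\hat\theta$ at resolution $\rho>0$ is

$$
R(\hat\theta,\rho)=\sup_{u:I\to[0,L]}\mathbb E\,\operatorname{dist}\big(\hat\theta,\,[\theta_u(0),\theta_u(\rho)]\big).
$$

The minimax risk $R^*(\rho)$ is its infimum over all measurable functions of $v$.

The estimator has to count equal patches and discard those at squared distance above $\rho$. It may treat the other pairs as it likes. Since the loss is convex, auxiliary randomness can always be averaged out, and we use it freely.

Throughout the paper, $\sigma,p,L$ are known and

$$
n=(N/d)^2,\qquad \ell=\log n,\qquad 2\le\ell\le d^2,\qquad 0\le\sigma\le L,\qquad 0\le p\le\tfrac12. \tag{1}
$$

For the patch size $d=9$ used in [2], this allows $N$ up to $9e^{40}$. The letters $c,C$ denote positive absolute constants, and a positive number divided by zero is $+\infty$.

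To handle overlaps, we attach a graph to each pair. Put $h=j-i$. The vertex set is $\mathcal N_i\cup\mathcal N_j$, and the edges are $\{x,x+h\}$ for $x\in\mathcal N_i$. All degrees are at most two. A cycle would be a coset of a nontrivial subgroup of $I$ contained in $\mathcal N_i$, which is impossible because $N>2d$. So the graph is a union of disjoint paths, and it contains at least $d^2/2$ disjoint edges.

### 2.2. Minimax Theorems

#### 2.2.1. Theorems for Mixed Noise

Define

$$
\rho_0=\frac{\sigma^2d}{\ell^{3/2}},\qquad r=\frac{\ell^{3/2}}{d\sqrt p},\qquad
\Psi=\min\left\{\sqrt{\frac{\rho}{\rho_0}},\ \ r+\frac{\sqrt{r\rho}}{L}\right\}.
$$

**Theorem 1.** *Under (1), for every search window size $D$ and every $\rho>0$,*

$$
\tfrac12e^{-C(\Psi+\Psi^{1/3})}-n^{-1/32}\ \le\ R^*(\rho)\ \le\ Ce^{-c\Psi}+Cn^{-c}.
$$

When $\Psi\to0$ and $n\to\infty$, the lower bound tends to $1/2$. No estimator is then asymptotically better than the constant answer $1/2$.

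**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$ and let $\rho^*=\inf\{\rho>0:R^*(\rho)\le\varepsilon\}$. There are positive constants $a_\varepsilon,b_\varepsilon,n_\varepsilon$ such that, under (1) and for $n\ge n_\varepsilon$,*

$$
\rho^*\asymp\begin{cases}
\sigma^2d/\ell^{3/2}&\text{if }\ell^3\ge b_\varepsilon\,pd^2,\\[2pt]
(\sigma^2+L^2\sqrt p)\,d/\ell^{3/2}&\text{if }\ell^3\le a_\varepsilon\,pd^2.
\end{cases}
$$

*The implied constants depend only on $\varepsilon$.*

*Proof.* By Theorem 1 there are $0<a<b$, depending only on $\varepsilon$, such that for large $n$ we have $R^*(\rho)>\varepsilon$ when $\Psi\le a$, and $R^*(\rho)\le\varepsilon$ when $\Psi\ge b$. If $r\ge b$, this gives $\rho^*\asymp\rho_0$. If $r\le a/2$, it gives $\rho^*\asymp\rho_0+L^2/r$. $\square$

When the gray values are integers, one can ask for $\theta_u(0)$ itself. Let

$$
R^*_{\mathbb Z}=\inf_{\hat\theta}\ \sup_{u:I\to[0,L]\cap\mathbb Z}\mathbb E\,|\hat\theta-\theta_u(0)| .
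$$

**Theorem 2.** *Assume (1), $L\ge2$, $\sigma\ge1$ and $\sigma^4\ell\le d^2$. With $\Gamma=\ell^{3/2}/(\sigma^2d)$,*

$$
\tfrac12e^{-C(\Gamma+\Gamma^{1/3})}-n^{-1}\ \le\ R^*_{\mathbb Z}\ \le\ Ce^{-c\Gamma}.
$$

Under these assumptions and as $n\to\infty$, the exact proportion of similar pairs can thus be estimated with vanishing risk if and only if $\log n\gg(\sigma^2d)^{2/3}$.

All the lower bounds will follow from one general theorem about random textures.

#### 2.2.2. A Lower Bound from Random Textures

Let $(\nu_t)_{0\le t\le1}$ be laws on $[0,L]$, with $\nu_0$ a Dirac mass. Let $Q_t$ be the law of a noisy pixel whose original value has law $\nu_t$. In defining the family $(Q_t)$ we may use either the mixed noise or its Gaussian part alone.

**Theorem 3.** *Assume (1), $Q_t\ll Q_0$, and*

$$
\int\frac{dQ_t}{dQ_0}\frac{dQ_{t'}}{dQ_0}\,dQ_0=\sum_{b\ge0}\kappa_b\,(tt')^b,\qquad 0\le\kappa_b\le\frac1{b!}\Big(\frac{\ell}{4d^2}\Big)^b. \tag{2}
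$$

*Let $y>0$ and $\delta\ge0$. Suppose that $\mathbb P(\Delta_{ij}\le\rho)\le\delta$ for every pair, whenever the values $u(x)$ are independent with laws $\nu_{t(x)}$ and all $t(x)\ge(y/\ell)^2$. Then*

$$
2R^*(\rho)\ge e^{-192y}-\delta-n^{-1}.
$$

*If the $\nu_t$ are carried by integers and the hypothesis holds with $\rho=0$, the same bound holds for $2R^*_{\mathbb Z}$.*

The proof rests on a lemma. The Chebyshev polynomial $T_K$ of degree $K$ satisfies

$$
T_K\Big(\frac{1+z}{1-z}\Big)=\cosh\big(2K\operatorname{artanh}\sqrt z\big),\qquad 0<z<1. \tag{3}
$$

**Lemma 1.** *For $K\ge1$ and $0<z\le1/4$, there are finitely supported probability measures $\mu_0$ on $\{0\}\cup[z,1]$ and $\mu_1$ on $[z,1]$ that have the same moments up to order $K$, with $\mu_0(\{0\})\ge e^{-3K\sqrt z}$.*

*Proof.* Move $T_K$ affinely to $[z,1]$, and let $t_0<\dots<t_K$ be the points where it equals $\pm1$. Lagrange interpolation gives $P(0)=\sum_k\omega_kP(t_k)$ whenever $\deg P\le K$, and the signs of the $\omega_k$ alternate. Taking for $P$ the constant $1$ and then the Chebyshev polynomial, we get $\sum\omega_k=1$ and $\sum|\omega_k|=\Theta$, where $\Theta$ is the number (3).

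The measures $\delta_0+\sum\omega_k^-\delta_{t_k}$ and $\sum\omega_k^+\delta_{t_k}$ therefore have equal moments up to order $K$ and common mass $(1+\Theta)/2$. After normalization, the atom at $0$ is at least $1/\Theta\ge e^{-3K\sqrt z}$. $\square$

*Proof of Theorem 3.* If $y>\ell/2$, the claimed bound is negative. Otherwise apply Lemma 1 with $z=(y/\ell)^2$ and $K=\lceil7\ell\rceil\le8\ell$, so that $\mu_0(\{0\})\ge e^{-24y}$.

Cut each axis into intervals with lengths in $[d,2d)$. This divides $I$ into at most $n$ tiles of at most $4d^2$ pixels, and each patch meets at most four tiles. For $e\in\{0,1\}$, define a random image as follows. Each tile independently draws $t$ from $\mu_e$, and its pixels are then drawn independently from $\nu_t$. Write $\mathbb E_e$ for the corresponding expectation.

Two patches are equal if all the tiles they meet have $t=0$. Together with the hypothesis, this gives

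$$
\mathbb E_0\,\theta_u(0)\ge e^{-192y},\qquad \mathbb E_1\,\theta_u(\rho)\le\delta. \tag{4}
$$

Consider a tile with $m$ pixels, and let $\Lambda_e$ be the density of its noisy version with respect to $Q_0^{\otimes m}$. The $m$-th power of the series (2) has coefficients $\kappa_b'\in[0,\ell^b/b!]$. Hence

$$
\int(\Lambda_0-\Lambda_1)^2dQ_0^{\otimes m}
=\sum_{b>K}\kappa'_b\Big(\int t^b\,d(\mu_0-\mu_1)\Big)^2
\le\sum_{b>K}\frac{\ell^b}{b!}\le e^{-K+e\ell}\le n^{-4}.
$$

The total variation distance is thus at most $n^{-2}$ for one noisy tile, and at most $n^{-1}$ for the whole noisy image. If $Q_t$ was defined without impulses, adding them cannot increase this distance.

We may assume $0\le\hat\theta\le1$. Writing $R$ for its risk, we obtain from (4)

$$
e^{-192y}-R\le\mathbb E_0\hat\theta\le\mathbb E_1\hat\theta+n^{-1}\le\delta+R+n^{-1}.\qquad\square
$$

#### 2.2.3. Proofs of the Lower Bounds in Theorems 1 and 2

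We use Chernoff's bound: a sum of independent indicators with mean at least $M$ is at most $M/2$ with probability at most $e^{-M/8}$. It will be applied to disjoint edges of the graph of a pair, of which there are at least $d^2/2$. As before, $z=(y/\ell)^2$.

*Textures that resemble Gaussian noise.* Suppose $\sigma>0$ and put $\beta=\sqrt\ell/(4d)\le1/4$. Let $\nu_t$ be uniform on the two points $L/2\pm\sigma\sqrt{\beta t}$, which lie in $[0,L]$. For the Gaussian part of the noise, the integral in (2) equals $\cosh(\beta\sqrt{tt'})$, so (2) holds.

Suppose all $t(x)\ge z$. With probability $1/2$, the two ends of an edge receive opposite signs, and the edge then contributes at least $4\sigma^2\beta z$ to $\Delta_{ij}$. Consequently

$$
\mathbb P\big(\Delta_{ij}\le\sigma^2\beta zd^2/2\big)\le e^{-d^2/32}. \tag{5}
$$

Here $\sigma^2\beta zd^2/2=\rho_0y^2/8$. Taking $y=\sqrt{8\rho/\rho_0}$ in Theorem 3 and using $\ell\le d^2$, we get

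$$
R^*(\rho)\ge\tfrac12e^{-C\sqrt{\rho/\rho_0}}-n^{-1/32}. \tag{6}
$$

*Textures that resemble impulse noise.* Suppose $p>0$. Let $\nu$ be uniform on $[3L/8,5L/8]$, and set

$$
\nu_t=(1-\beta t)\,\delta_{L/2}+\beta t\,\nu,\qquad\beta=\frac{\sqrt{p\ell}}{5d}.
$$

Let $Q$ be the law under mixed noise of a pixel drawn from $\nu$. On $[0,L]$ the density of $Q$ is at most $4/L$, so $dQ/dQ_0\le4/p$ there. If $\sigma>0$, then at a point $L/2+s$ with $|s|>L/2$, the squared density of $Q$ divided by the density of $Q_0$ is at most

$$
\frac1{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{(3s/4)^2}{\sigma^2}+\frac{s^2}{2\sigma^2}\Big)=\frac1{\sqrt{2\pi}\,\sigma}e^{-s^2/(16\sigma^2)}.
$$

Thus $\chi^2(Q\|Q_0)\le4/p+\sqrt8\le6/p$. The integral in (2) equals $1+\beta^2\chi^2(Q\|Q_0)\,tt'$, so (2) holds.

A variable with law $\nu$ is at distance at least $L/16$ from any given number with probability at least $1/2$. So if all $t(x)\ge z$, each edge contributes at least $L^2/256$ with probability at least $\beta z/2$. Therefore

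$$
\mathbb P\big(\Delta_{ij}\le ML^2/512\big)\le e^{-M/8},\qquad M=\frac{\beta zd^2}4=\frac{y^2}{20r}.
$$

Put $\Phi=r+\sqrt{r\rho}/L$ and $y=A(\Phi+\Phi^{1/3})$, with $A=160\cdot192$. Then $ML^2/512\ge\rho$. Since $r\le\Phi$, we also have

$$
M/8\ge192\,y\,(1+\Phi^{-2/3})\ge192y+\Phi^{-1/3}.
$$

For $s>0$ we have $1-e^{-1/s}\ge(1+s)^{-1}\ge e^{-s}$. Theorem 3 therefore gives

$$
2R^*(\rho)\ge e^{-192y}\big(1-e^{-\Phi^{-1/3}}\big)-n^{-1}\ge e^{-C(\Phi+\Phi^{1/3})}-n^{-1}. \tag{7}
$$

Inequalities (6) and (7) prove the lower bound in Theorem 1.

*Integer textures.* Under the assumptions of Theorem 2, take

$$
\nu_t=(1-\beta t)\,\delta_1+\frac{\beta t}2(\delta_0+\delta_2),\qquad\beta=\frac{\sigma^2\sqrt\ell}{5d}\le\frac15 .
$$

For the Gaussian part of the noise, the integral in (2) equals $1+\beta^2(\cosh(\sigma^{-2})-1)\,tt'$. Since $\cosh(\sigma^{-2})-1\le\sigma^{-4}$, condition (2) holds.

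If all $t(x)\ge z$, the two ends of an edge differ with probability at least $\beta z/2$. Hence $\mathbb P(\Delta_{ij}=0)\le e^{-M/8}$ with $M=y^2/(20\Gamma)$. The computation leading to (7), with both $r$ and $\Phi$ replaced by $\Gamma$, proves the lower bound in Theorem 2. $\square$

## 3. A Patch-Based Estimator with Signed Weights

We first estimate the mean of the NL-means weights of the *original* image. A signed combination of such means will then count the similar pairs.

### 3.1. Weights Corrected for Mixed Noise

Fix a bandwidth $H>0$ with $H\ge4\sigma$. For a pair $(i,j)$, with $h=j-i$ and $x\in\mathcal N_i$, put

$$
\zeta_x=u(x)-u(x+h),\qquad q_x=1-e^{-\zeta_x^2/H^2}.
$$

Let $(\xi_x)_{x\in I}$ be auxiliary independent standard Gaussian variables.

**Lemma 2.** *There is an absolute constant $s_0>0$ with the following property. For every pair and every $s\in[0,s_0]$, there is a statistic $Z_{ij}(s)$, depending only on the $(v(x),\xi_x)$ with $x\in\mathcal N_i\cup\mathcal N_j$, such that for every image*

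$$
\mathbb EZ_{ij}(s)=\prod_{x\in\mathcal N_i}(1-sq_x),\qquad
\mathbb EZ_{ij}(s)^2\le\exp\Big(Cs^2d^2\big(p+\sigma^4/H^4\big)\Big).
$$

*Proof.* We begin with the Gaussian noise. The fields $Y+\sigma\xi$ and $Y-\sigma\xi$ are independent. Even when the two patches overlap, the variables

$$
V_x=(Y_x+\sigma\xi_x)-(Y_{x+h}-\sigma\xi_{x+h}),\qquad x\in\mathcal N_i,
$$

are therefore independent, with laws $N(\zeta_x,4\sigma^2)$. Set

$$
g(w)=1-\Big(1-\frac{8\sigma^2}{H^2}\Big)^{-1/2}\exp\Big(-\frac{w^2}{H^2-8\sigma^2}\Big).
$$

A Gaussian integral gives $\mathbb Eg(V_x)=q_x$. Also $|g(w)|\le\min\{1,C(\sigma^2+w^2)/H^2\}$, whence

$$
\mathbb Eg(V_x)^2\le C\big(\sigma^4/H^4+\min\{1,\zeta_x^4/H^4\}\big)\le C\big(\sigma^4/H^4+q_x\big).
$$

For $s_0$ small enough, it follows that

$$
\mathbb E\big(1-sg(V_x)\big)^2\le1-2sq_x+Cs^2\big(\sigma^4/H^4+q_x\big)\le1+Cs^2\sigma^4/H^4. \tag{8}
$$

Let $G(Y)=\prod_x(1-sg(V_x))$, regarded for fixed $\xi$ as a function of the pixel values. It has the required mean, and $\mathbb EG(Y)^2\le\exp(Cs^2d^2\sigma^4/H^4)$.

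Next we correct for the impulses. Let $J_x$ be the operator that averages the variable at pixel $x$ over $[0,L]$, and define

$$
Z_{ij}(s)=\Big[\prod_{x\in\mathcal N_i\cup\mathcal N_j}\frac{\mathrm{Id}-pJ_x}{1-p}\;G\Big](v).
$$

For a bounded function $f$ of one pixel, write $\bar f=\mathbb Ef(U_x)$ and $\tilde f=(f-p\bar f)/(1-p)$. Direct expansion gives $\mathbb E\tilde f(v(x))=\mathbb Ef(Y_x)$ and

$$
\begin{aligned}
\mathbb E\tilde f(v(x))^2&=\mathbb Ef(Y_x)^2+\frac p{1-p}\mathbb E\big(f(Y_x)-\bar f\big)^2+\frac p{(1-p)^2}\operatorname{Var}f(U_x)\\
&\le\mathbb Ef(Y_x)^2+4p\,\mathbb E\big(f(U_x)-f(Y_x)\big)^2 .
\end{aligned}
$$

Apply these two facts one pixel at a time, conditionally on $\xi$. We obtain $\mathbb EZ_{ij}(s)=\mathbb EG(Y)$ and

$$
\mathbb EZ_{ij}(s)^2\le\mathbb E\sum_{S}(4p)^{|S|}(\nabla_SG)^2,\qquad
\nabla_SG=\sum_{S'\subset S}(-1)^{|S\setminus S'|}G(Y^{S'}). \tag{9}
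$$

Here $S$ runs over the subsets of $\mathcal N_i\cup\mathcal N_j$, and $Y^{S'}$ equals $U$ on $S'$ and $Y$ elsewhere.

It remains to bound the sum in (9). Take $s_0\le1/4$ and fix $Y,U,\xi$. We can write

$$
G(Y^{S'})/G(Y)=\prod_e\big(1+\phi_e(S')\big),
$$

where the product runs over the edges of the graph of the pair. The function $\phi_e$ depends only on $S'\cap e$, vanishes when this set is empty, and satisfies $|\phi_e|\le4s$. No edge meets two different connected components of $S$. Hence $\alpha_S=\nabla_SG/G(Y)$ is the product of the same quantities over the components of $S$.

A connected set $S$ of $b$ vertices meets at most $b+1$ edges. Expand the product over these edges. A term survives the alternating sum only if its edges cover $S$, which takes at least $\lceil b/2\rceil$ edges. Thus

$$
|\alpha_S|\le2^{b}\,2^{b+1}(4s)^{\lceil b/2\rceil}.
$$

The graph is a union of paths, so it has at most $2d^2$ connected sets of each size. For $s_0$ small enough,

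$$
\sum_S(4p)^{|S|}\alpha_S^2
\le\exp\Big(2d^2\sum_{b\ge1}(4p)^b\,4^{2b+1}(4s)^{2\lceil b/2\rceil}\Big)\le e^{Cd^2ps^2}.
$$

By (9), $\mathbb EZ_{ij}(s)^2\le e^{Cd^2ps^2}\,\mathbb EG(Y)^2$, which completes the proof. $\square$

### 3.2. Estimating the Mean Weight

For $0<\gamma\le1$, define

$$
W(H,\gamma)=\Big\langle\prod_{x\in\mathcal N_i}(1-\gamma q_x)\Big\rangle .
$$

In particular, $W(H,1)=\langle e^{-\Delta_{ij}/H^2}\rangle$ is the mean NL-means weight of $u$.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, under (1), if $H>0$, $H\ge4\sigma$, $0<\gamma\le1$ and*

$$
0\le a\le c_0\min\Big\{\ell,\ \frac r\gamma,\ \frac{H^2}{\gamma\rho_0}\Big\}, \tag{10}
$$

*then some estimator $\widehat W$ satisfies $\mathbb E|\widehat W-W(H,\gamma)|\le Ce^{-a}$ for every image.*

Lemma 2 gives a useful variance only for small $s$. We extrapolate from these values by means of the following polynomials. Call $P$ *admissible* if $P(1)=1$ and $|P|\le1$ on $[0,1]$.

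**Lemma 3.**

1. *The absolute values of the coefficients of an admissible polynomial of degree at most $K$ sum to at most $12^K$.*
2. *For an integer $K\ge1$ and $0<z<1$, there is an admissible $P$ of degree $K$ with $P\ge0$ on $[1-z,1]$ and $|P|\le2e^{-2K\sqrt z}$ on $[0,1-z]$.*
3. *For an integer $a\ge1$ and $0<\lambda\le1/a$, there is an admissible $P$ of degree at most $9\sqrt{a/\lambda}$ with $|P(e^{-\lambda b})|\le e^{-a}$ for all integers $b\ge1$.*

*Proof.* (1) We may take $K$ to be the degree. The unit circle lies in the ellipse $|w|+|w-1|\le3$. On this ellipse, Bernstein's growth inequality for polynomials bounded by $1$ on $[0,1]$ gives $|P|\le(3+\sqrt8)^K\le6^K$. By Cauchy's estimates, the sum is at most $(K+1)6^K\le12^K$.

(2) Take $P(w)=T_K\big(\frac{2w}{1-z}-1\big)\big/T_K\big(\frac{1+z}{1-z}\big)$ and use (3).

(3) For $1\le b\le a$, let $z_b=1-e^{-\lambda b}\ge\lambda b/2$ and $K_b=\lceil z_b^{-1/2}\rceil$. Define

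$$
P_b(w)=T_{K_b}\big(1-m_b(1-w)\big),\qquad m_b=\frac{1-\cos(\pi/(2K_b))}{z_b}\le\frac{\pi^2}8<2 .
$$

Then $P_b$ is admissible and vanishes at $e^{-\lambda b}$. Multiply $P_1\cdots P_a$ by the polynomial of part 2 with $z=z_a$ and $K=\lceil a/\sqrt{z_a}\rceil$. For $b>a$, the product has absolute value at most $2e^{-2a}\le e^{-a}$ at $e^{-\lambda b}$. Its degree is at most

$$
\sum_{b\le a}2\sqrt{\frac2{\lambda b}}+2a\sqrt{\frac2{\lambda a}}\le9\sqrt{a/\lambda}.\qquad\square
$$

*Proof of Theorem 4.* After changing $C$, we may assume that $a$ is a positive integer. Put $\lambda=180^2a/\ell^2$, so that $\lambda a\le1$ if $c_0$ is small. Part 3 of Lemma 3 gives a polynomial $P(w)=\sum_k\pi_kw^k$ of degree at most $\ell/20$. By part 1, $\sum|\pi_k|\le12^{\ell/20}\le n^{1/8}$. Define

$$
\widehat W=\sum_k\pi_k\,\langle Z_{ij}(s_k)\rangle,\qquad s_k=\gamma(1-e^{-\lambda k})\le\frac{1620\,\gamma a}{\ell}.
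$$

We have $d^2p=\ell^3/r^2$ and $d^2\sigma^4=\ell^3\rho_0^2$. So for $c_0$ small, (10) and Lemma 2 give $s_k\le s_0$ and $\mathbb EZ_{ij}(s_k)^2\le n^{1/4}$.

To bound the bias, fix a pair and let $B$ be a sum of independent indicators with means $\gamma q_x$, $x\in\mathcal N_i$. Then $\mathbb EZ_{ij}(s_k)=\mathbb Ee^{-\lambda kB}$, so

$$
\sum_k\pi_k\,\mathbb EZ_{ij}(s_k)=\mathbb EP(e^{-\lambda B}).
$$

This differs from $\mathbb P(B=0)=\prod_x(1-\gamma q_x)$ by at most $e^{-a}$.

To bound the variance, note that each end of a uniformly chosen pair is uniform on $I$. A given pair thus shares a pixel with at most a proportion $4(2d)^2/N^2=16/n$ of all pairs, and its statistic is independent of the statistic of each remaining pair. Hence $\operatorname{Var}\langle Z_{ij}(s_k)\rangle\le16n^{-3/4}$. The standard deviation of $\widehat W$ is then at most $4n^{-1/4}\le4e^{-a}$. $\square$

The next statement lets us resolve distances below the scale $\sigma^2$.

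**Corollary 2.** *Assume (1) and $\sigma>0$, and put $t=1/(32\sigma^2)$. Let $P$ be admissible of degree at most $K$, where $1\le K\le c_0\ell^{3/2}/(4d)$, and let $0<\lambda\le t/K$. Then $\langle e^{-t\Delta_{ij}}P(e^{-\lambda\Delta_{ij}})\rangle$ can be estimated with mean absolute error at most $Ce^{-K}$, for every image.*

*Proof.* This quantity is a linear combination of values $W(H,1)$ with $16\sigma^2\le H^2\le32\sigma^2$. The absolute values of the coefficients sum to at most $12^K$. By (1), each of $\ell$, $r$ and $H^2/\rho_0$ is at least $\ell^{3/2}/d$. So Theorem 4 applies with $a=4K$, and $12^Ke^{-4K}\le e^{-K}$. $\square$

### 3.3. Choices of Parameters and Proofs of the Upper Bounds

*Proof of the upper bound in Theorem 1.* Suppose that a weight equals $1$ when $\Delta_{ij}=0$, lies in $[0,1]$ when $\Delta_{ij}\le\rho$, and has absolute value at most $\varepsilon$ otherwise. Then its mean is within $\varepsilon$ of $[\theta_u(0),\theta_u(\rho)]$. We look for such a weight whose mean can be estimated.

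Let $\psi=c_1\min\{\Psi,\ell\}$, where $c_1\le1/2$ is a small absolute constant. It suffices to prove $R^*(\rho)\le Ce^{-\psi/2}$, and we may assume $\psi\ge1$. Put $\tau=\rho/\psi$. The definition of $\Psi$ gives $\psi^2\le c_1^2\psi\tau/\rho_0$ and $\psi\le c_1(r+\sqrt{r\psi\tau}/L)$. Therefore

$$
\psi\le c_1\ell,\qquad\psi\le c_1^2\,\tau/\rho_0,\qquad\psi\le2c_1r\max\{1,\tau/L^2\}. \tag{11}
$$

*Case $\tau\ge16\sigma^2$.* Take $H^2=\min\{\tau,16L^2\}$ and $\gamma=H^2/\tau$, so that $H\ge4\sigma$. For $c_1$ small, (11) implies (10) with $a=\psi$. Moreover,

$$
0\le\prod_x(1-\gamma q_x)\le e^{-\Delta_{ij}/(2\tau)}.
$$

Indeed, if $\gamma=1$ the product equals $e^{-\Delta_{ij}/\tau}$. If $\gamma<1$, then $|\zeta_x|\le H$, so $\gamma q_x\ge\zeta_x^2/(2\tau)$. The product is thus a weight of the required kind with $\varepsilon=e^{-\psi/2}$, and Theorem 4 estimates its mean within $Ce^{-\psi}$.

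*Case $\tau<16\sigma^2$.* Take

$$
t=\frac1{32\sigma^2},\qquad K=\Big\lceil\frac{16\sigma^2\psi}{\tau}\Big\rceil,\qquad\lambda=\frac tK,\qquad z=1-e^{-\lambda\rho}.
$$

By (11), $\psi\le K\le32c_1^2\ell^{3/2}/d$. We have $\lambda\rho\le1/2$, so $z\ge\lambda\rho/2$ and $4K^2z\ge2Kt\rho\ge\psi^2$.

Let $P$ be the polynomial from part 2 of Lemma 3. Then $e^{-t\Delta_{ij}}P(e^{-\lambda\Delta_{ij}})$ is a weight of the required kind with $\varepsilon=2e^{-\psi}$. Corollary 2 estimates its mean within $Ce^{-K}\le Ce^{-\psi}$. $\square$

*Proof of the upper bound in Theorem 2.* Let $a=\lfloor c_1\Gamma\rfloor$, with $c_1$ a small absolute constant. We may assume $a\ge1$. Put $t=1/(32\sigma^2)$, $K=81a/t$ and $\lambda=t/K$. Then

$$
\lambda a\le1,\qquad9\sqrt{a/\lambda}=K,\qquad a\le K\le Cc_1\ell^{3/2}/d .
$$

Let $P$ be the polynomial from part 3 of Lemma 3. Each $\Delta_{ij}$ is an integer, so $\langle e^{-t\Delta_{ij}}P(e^{-\lambda\Delta_{ij}})\rangle$ is within $e^{-a}$ of $\theta_u(0)$. Corollary 2 estimates it within $Ce^{-a}$. $\square$

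## 4. Comparisons

### 4.1. Counting Accepted Pairs

The gain of $\ell^{3/2}$ cannot be obtained by changing the threshold or the test in $DS$.

**Proposition 1.** *Assume (1) and $\sigma>0$. If $p=0$, then $DS$ with $T^2=2\sigma^2d^2+\rho/2$ satisfies $R(DS,\rho)\le C\sigma^2d/\rho$. Conversely, for any $p\le1/2$, every estimator $\hat\theta=\langle f_{ij}(v(\mathcal N_i),v(\mathcal N_j))\rangle$ with $0\le f_{ij}\le1$ satisfies*

$$
R(\hat\theta,\rho)\ge\frac12-\frac{4\rho}{\sigma^2d}-e^{-d^2/32}.
$$

*Proof.* For $p=0$, the covariance matrix of $v(\mathcal N_i)-v(\mathcal N_j)$ has operator norm at most $4\sigma^2$. The squared length of this vector has mean $\Delta_{ij}+2\sigma^2d^2$ and variance at most $C(\sigma^4d^2+\sigma^2\Delta_{ij})$. By Chebyshev's inequality, a pair with $\Delta_{ij}=0$ or $\Delta_{ij}>\rho$ is misclassified with probability at most $\min\{1,C(\sigma^4d^2/\rho^2+\sigma^2/\rho)\}$. This proves the first claim.

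For the second, we may assume $\rho\le\sigma^2d/8$. Put $\beta=2\rho/(\sigma^2d^2)$. Compare the constant image $L/2$ with the image whose values are $L/2\pm\sigma\sqrt\beta$, with independent fair signs. The argument for (5), with $z=1$, gives $\mathbb E\theta_u(\rho)\le e^{-d^2/32}$ for the second image.

On the at most $2d^2$ pixels of a pair, the two noisy laws have $\chi^2$ divergence at most $e^{d^2\beta^2}-1$. Since $d\beta\le1/4$, their total variation distance is at most $d\beta$. The two expectations of $\hat\theta$ therefore differ by at most $d\beta$, and $2R(\hat\theta,\rho)\ge1-d\beta-e^{-d^2/32}$. $\square$

### 4.2. An Ideal Impulse Detector

**Proposition 2.** *Assume (1). If the positions of the impulses are revealed, there is an estimator with risk at most $Ce^{-c\sqrt{\rho/\rho_0}}+Cn^{-c}$.*

*Proof.* At an impulse, set $(A_x,A'_x)=(0,0)$. At any other pixel, let $(A_x,A_x')$ equal $(1,1)$, $(1,0)$ or $(0,1)$ with probabilities $\frac1{16(1-p)}$, $\frac3{16(1-p)}$ and $\frac3{16(1-p)}$, and $(0,0)$ otherwise. All the $A_x$ and $A_x'$ are then independent indicators with mean $1/4$, and they are independent of $(Y,\xi)$.

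The statistic

$$
Z_{ij}(s)=\prod_{x\in\mathcal N_i}\big(1-16s\,A_xA'_{x+h}\,g(V_x)\big)
$$

uses only pixels without impulses. Its factors are independent, have means $1-sq_x$, and satisfy (8) with a larger $C$ and a smaller $s_0$. So the bounds of Lemma 2 hold without the term $p$, and the rest of Section 3 applies with $r=\infty$. $\square$

The lower bound of Theorem 1 covers every procedure that first detects impulses from $v$, whether by ROAD or by a non-local rule. Suppose $\sigma>0$ and that we are in the second regime of Corollary 1. Then every such procedure loses at least a factor of order $1+L^2\sqrt p/\sigma^2$ in worst-case resolution, compared with the ideal detector.

## 5. Conclusions and Further Work

Under assumption (1), we have found the order of the best resolution at which the degree of similarity can be measured. For Gaussian noise, the statistic of Hu, Li and Liu is within a factor of order $(\log n)^{3/2}$ of optimal, and signed weights gain this factor. For mixed noise, the Gaussian resolution is attainable when $(\log n)^3\gg pd^2$. When $(\log n)^3\ll pd^2$, the factor $\sigma^2$ must be replaced by $\sigma^2+L^2\sqrt p$, whatever detector is used.

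These are worst-case results with large constants, and we do not claim a practical gain at ordinary image sizes. It remains to find the sharp constants in the exponents, and to treat the range $\log n>d^2$, impulse probabilities close to one, and noise parameters that are known only approximately.

## References

[1] A. Buades, B. Coll, J.-M. Morel, A review of image denoising algorithms, with a new one, *Multiscale Model. Simul.* 4 (2005).

[2] H. Hu, B. Li, Q. Liu, Removing mixture of Gaussian and impulse noise by patch-based weighted means, arXiv:1403.2482.

[3] R. Garnett, T. Huegerich, C. Chui, W. He, A universal noise removal algorithm with an impulse detector, *IEEE Trans. Image Process.* 14 (2005).

[4] E. Arias-Castro, J. Salmon, R. Willett, Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods, arXiv:1112.4434.

[5] Q. Jin, I. Grama, Q. Liu, Convergence theorems for the non-local means filter, arXiv:1211.6143.

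[6] C.-A. Deledalle, L. Denis, F. Tupin, How to compare noisy patches? Patch similarity beyond Gaussian noise, *Int. J. Comput. Vis.* 99 (2012).

[7] V. De Bortoli, A. Desolneux, B. Galerne, A. Leclaire, Patch redundancy in images: a statistical testing framework and some applications, arXiv:1904.06428.

[8] A. Carpentier, N. Verzelen, Adaptive estimation of the sparsity in the Gaussian vector model, *Ann. Statist.* 47 (2019).

[9] A. Carpentier, S. Delattre, E. Roquain, N. Verzelen, Estimating minimum effect with outlier selection, *Ann. Statist.* 49 (2021).

[10] Y. Polyanskiy, A. T. Suresh, Y. Wu, Sample complexity of population recovery, *Proc. COLT* (2017).

[11] A. De, R. O'Donnell, R. Servedio, Sharp bounds for population recovery, *Theory Comput.* 16 (2020).

[12] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* 113 (1999).

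[13] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.* 39 (2011).

[14] Y. Wu, P. Yang, Chebyshev polynomials, moment matching, and optimal estimation of the unseen, *Ann. Statist.* 47 (2019).

[15] C. Diks, Estimating invariants of noisy attractors, *Phys. Rev. E* 53 (1996).

[16] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka, Bounds for small-error and zero-error quantum algorithms, *Proc. FOCS* (1999).
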